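\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\stv}{S_{\mathrm{stat}}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\im}{\mathrm{i}}
\allowdisplaybreaks

\title{\bf A Sharp Precision Threshold, under LWE, for the Statistical Similarity of Random Symmetric Product Distributions}
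\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharyya et al.\ gave an FPTAS for the statistical similarity $\sum_x\min(P(x),Q(x))$ of two product distributions on $n$ coordinates. In polynomial time it guarantees $O(\log n)$ significant bits. We determine how far this precision can be improved on the random instances $P=\bigotimes_i\Bern(p_i)$, $Q=\bigotimes_i\Bern(1-p_i)$. Here the $p_i$ are i.i.d.\ from the uniform distribution, or from any fixed law satisfying a regularity condition. Let
\[
\rho:=\Big(\frac1\pi\int_0^\pi|\cos\phi|^{1/2}\,d\phi\Big)^2\approx0.5818,\qquad \eps_n^*:=n^{7/6}\rho^n .
\]
A deterministic polynomial-time algorithm achieves any relative error $\eps_n\gg\eps_n^*$ with probability tending to $1$. Our main result is a matching lower bound. Under the standard Learning with Errors (LWE) assumption, every polynomial-time algorithm achieves relative error $\eps_n\ll\eps_n^*$ with probability tending to $0$. Under LWE, the number of efficiently computable bits on these instances is therefore $n\log_2(1/\rho)-\frac76\log_2n\approx0.7814\,n$, with a transition window of bounded width.
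\end{abstract}

\section{Introduction}

The statistical similarity of distributions $P$ and $Q$ on a finite set is the mass that they share:
\[
\stv(P,Q):=\sum_x\min(P(x),Q(x)).
\]
For product distributions on $n$ coordinates, Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran~\cite{BGM25} approximate it to relative error $\eps$ in time polynomial in the input length and $1/\eps$. Each additional bit of precision roughly doubles their running time. Some such cost is unavoidable in the worst case, because exact evaluation is $\#\mathsf P$-hard~\cite{BGM23}. That hardness, however, comes from specially constructed inputs. How many bits can be computed efficiently on a typical input?

We answer this question for $P=\bigotimes_i\Bern(p_i)$ and $Q=\bigotimes_i\Bern(1-p_i)$, with the $p_i$ drawn independently from a sufficiently regular law. Truncating a Fourier integral gives $n\log_2(1/\rho)-\frac76\log_2n-O(1)$ correct bits. Our main contribution is that, assuming LWE, no polynomial-time algorithm improves on this simple method by an unbounded number of bits. Neither coefficient in the threshold depends on the law of the $p_i$.

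\subsection{Motivating Applications}

Suppose that $n$ experts independently report a uniformly random bit, and that expert $i$ is correct with probability $p_i$. The reports have law $P$ if the bit is $1$ and law $Q$ if it is $0$. The best aggregation rule is a weighted majority vote~\cite{NP82}, and its error probability is $\stv(P,Q)/2$. Analytic bounds on this error~\cite{BK15,KA25} were one of the motivations of~\cite{BGM25}. Our instances describe a committee drawn at random from a population.

The complement $1-\stv$ is the total variation distance. When all experts are only slightly informative, both quantities are bounded away from zero, and we obtain a threshold for both.

\subsection{Paper Organization}

Section~\ref{sec:prelim} defines the model, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:results} states the results. The algorithm is in Section~\ref{sec:alg} and the lower bound is in Section~\ref{sec:hard}. Section~\ref{sec:conc} lists open questions. Appendix~\ref{sec:app} proves one technical claim.

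\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the binary logarithm and $\ln$ for the natural one. An \emph{$\eps$-estimate} of $S>0$ is a number within $\eps S$ of $S$. The \emph{weight} of coordinate $i$ is $w_i:=\frac12\ln\frac{p_i}{1-p_i}$.

\begin{definition}
A positive probability density $\nu$ on $\R$ is \emph{admissible} if $\ln\nu$ is Lipschitz, $\nu(x)\le Ce^{-c|x|}$ for some $c,C>0$, and $\nu(x)$ can be evaluated to $k$ bits in time $\mathrm{poly}(k,|x|)$. A \emph{$\nu$-random instance} is the pair $P=\bigotimes_{i=1}^n\Bern(p_i)$, $Q=\bigotimes_{i=1}^n\Bern(1-p_i)$ whose weights are i.i.d.\ with density $\nu$.
\end{definition}

Uniform $p_i\in(0,1)$ give the admissible density $\nu(x)=1/(2\cosh^2x)$. More generally, every Beta law with rational parameters gives an admissible density.

We fix an admissible $\nu$. The letters $c,C$ denote positive constants that may change from line to line and depend only on $\nu$ and on any subscripts. We take $n$ large in terms of all fixed parameters. Since $|\nu'|\le C\nu$, integration by parts gives
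\begin{equation}\label{eq:decay}
|\E[e^{\im\xi w_1}]|\le C/|\xi| .
\end{equation}

Algorithms read the binary expansions of the $p_i$, and polynomial time means $\mathrm{poly}(n)$. Our reductions generate real numbers with bounded densities. By carrying polynomially many extra bits, they supply every bit that an algorithm reads, correctly except with negligible probability. Real inputs are only a convenience. With probability $1-o(1)$, truncating every $p_i$ to $n$ bits changes every $P(x)$ and $Q(x)$ by a factor $1\pm2^{-n+o(n)}$. As $\rho>1/2$, the truncated instances have the same threshold.

\begin{proposition}\label{prop:fourier}
Let $B(w):=\prod_i1/\cosh w_i$ and $Z(t):=\prod_i\cos(tw_i)$. Then
\[
\stv(P,Q)=B(w)G(w),\qquad\text{where}\quad G(w):=\frac2\pi\int_0^\infty\frac{Z(t)}{1+t^2}\,dt .
\]
With probability $1-o(1)$, we have $cn^{-1/2}\le G(w)\le Cn^{-1/2}$.
\end{proposition}

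\begin{proof}
Identify the sample space with $\{\pm1\}^n$. Then $P(\sigma)=2^{-n}Be^{\langle\sigma,w\rangle}$ and $Q(\sigma)=2^{-n}Be^{-\langle\sigma,w\rangle}$. So $\stv(P,Q)=B\,\E_\sigma[e^{-|\langle\sigma,w\rangle|}]$ for uniform $\sigma$. Now use $e^{-|x|}=\frac2\pi\int_0^\infty\frac{\cos(tx)}{1+t^2}dt$.

With probability $1-o(1)$, we have $\sum w_i^2=\Theta(n)$ and $\sum|w_i|^3=O(n)$. For such $w$, the Berry--Esseen theorem shows that $\langle\sigma,w\rangle$ lies in any unit interval with probability $O(n^{-1/2})$. It also shows that $|\langle\sigma,w\rangle|\le C$ with probability $\Omega(n^{-1/2})$ if $C$ is large. The bounds on $G$ follow.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is the FPTAS of~\cite{BGM25}. For the total variation distance of product distributions there are randomized schemes~\cite{FGJW23,ABG26}, the latter linear in the input size, and deterministic schemes~\cite{FLL24,Fu26}, the latter strongly polynomial in a real-arithmetic model. Li and Yang~\cite{LY26} use characteristic functions to approximate that distance for spin systems. These are worst-case results with polynomial dependence on $1/\eps$. We know of no earlier average-case lower bound for the similarity or the distance of explicitly given product distributions.

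Two average-case results are close in spirit. Gamarnik and K{\i}z{\i}lda\u{g}~\cite{GK21} prove hardness of \emph{exactly} evaluating the Sherrington--Kirkpatrick partition function. Vafa and Vaikuntanathan~\cite{VV25} use lattice assumptions to prove nearly tight hardness of \emph{finding} signs $\sigma$ that make $|\langle\sigma,w\rangle|$ small. Neither result locates a precision threshold for evaluating a sum over all $\sigma$.

Several of our tools are borrowed. Integrals of products of cosines are standard in number partitioning~\cite{BCP01}, and isolating their main term is the circle-method approach to dense subset sum~\cite{CFG89}. Our reduction passes through a form of the hidden number problem~\cite{BV96}. It packs an LWE sample into one number as in~\cite{BLP13}, and it shapes the noise by rejection sampling as in~\cite{BRST21}. Extracting information from a predictor through its large Fourier coefficients goes back to~\cite{GL89,AGS03}. We also use a level-crossing count in the style of Rice's formula, and Maurey's sampling argument~\cite{Pis81}. We prove the versions that we need.

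\section{Our Results}\label{sec:results}

Let
\[
\kappa:=\frac1\pi\int_0^\pi|\cos\phi|^{1/2}d\phi=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)},\qquad\rho:=\kappa^2,\qquad\eps_n^*:=n^{7/6}\rho^n .
\]
The upper bound is unconditional.

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm with the following property. For every admissible $\nu$ and every $y=y(n)\ge1$, it outputs a $y\eps_n^*$-estimate of $\stv(P,Q)$ on a $\nu$-random instance with probability at least $1-Cy^{-1/2}-o(1)$.
\end{theorem}

The lower bound uses LWE with polynomial modulus, stated in Definition~\ref{def:lwe}.

\begin{theorem}\label{thm:hard}
Assume LWE. Let $\nu$ be admissible and let $\eps_n=o(\eps_n^*)$. Every randomized polynomial-time algorithm outputs an $\eps_n$-estimate of $\stv(P,Q)$ on a $\nu$-random instance with probability $o(1)$.
\end{theorem}

\begin{corollary}\label{cor:tv}
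Suppose that the weights of a $\nu$-random instance are divided by $\sqrt n$. Then Theorem~\ref{thm:alg} and, assuming LWE, Theorem~\ref{thm:hard} hold with $n^{1/6}\rho^n$ in place of $\eps_n^*$, both for $\stv(P,Q)$ and for the total variation distance $1-\stv(P,Q)$.
\end{corollary}

The algorithm integrates $Z(t)/(1+t^2)$ up to a polynomial cutoff. Its error is dominated by a few exponentially large frequencies $t$ at which the angles $tw_i$ happen to be biased toward multiples of $\pi$. The decay $t^{-2}$ makes the moment of order $1/2$ of $|Z(t)|$ decisive, which explains $\rho$. The peaks of $Z$ at these frequencies have width about $n^{-2/3}$. Together with $G\asymp n^{-1/2}$, this explains the exponent $7/6$.

For the lower bound, we view the truncation error as a function of the last weight. We show that it is close to a sum of boundedly many cosines with widely separated frequencies, and that at least one coefficient is not small. An algorithm that beats the threshold must correlate with these oscillations. It therefore reveals the order of magnitude of one of the frequencies. Under LWE, even this order of magnitude is hidden.

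\section{Estimating Statistical Similarity up to the Threshold}\label{sec:alg}

We prove Theorem~\ref{thm:alg}.

\paragraph{Setting and Algorithm Definition.}
Throughout the paper, let
\[
\ell:=n^{-2/3},\qquad\Delta:=\rho^n/\ell=\eps_n^*/\sqrt n,\qquad T:=n^{12},\qquad L(w):=\frac2\pi\int_0^T\frac{Z(t)}{1+t^2}\,dt .
\]
The cutoff $T$ is chosen for convenience in Section~\ref{sec:hard}.

\begin{algorithm}[ht]
\caption{Truncated Fourier integral.}
\begin{algorithmic}[1]
\STATE If the first $n$ bits of some $p_i$ are all equal, return $0$.
\STATE Compute $B(w)$ to relative error $2^{-n}$ and $L(w)$ to additive error $2^{-n}$.
\STATE Return the product of these two values.
\end{algorithmic}
\end{algorithm}

\paragraph{Running Time.}
Line~1 returns with probability $o(1)$. Otherwise $|w_i|\le n$ for all $i$. Split $[0,T]$ into intervals of length $1/(2n^2)$. On the complex disc of radius $1/(2n^2)$ around each midpoint, we have $|Z(z)|\le e^{1/2}$ and $|1+z^2|\ge1/4$. So the Taylor polynomial of degree $2n$ approximates the integrand on the interval within $O(4^{-n})$. We obtain it by multiplying truncated power series in $\mathrm{poly}(n)$-bit arithmetic, and then integrate it. The total time is polynomial.

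\paragraph{Correctness.}
For a vector of angles $\phi$, let $H(\phi):=\ell\kappa^{-n}\prod_i|\cos\phi_i|^{1/2}$. Define
\[
Y(t):=\frac{H(tw)^2}{t^2}=\frac{\ell\,|Z(t)|}{\Delta\,t^2},\qquad M:=\int_T^\infty Y(t)\,\frac{dt}\ell .
\]
Then $|G-L|\le\Delta M$. Also, $Y(t)\le2^{-n}$ for $t\ge2^n$.

We study $Y$ under a tilted measure $\Prob^*$. Under $\Prob^*$, the variables $v_1,\dots,v_n,\phi_1,\dots,\phi_n$ are independent, $v_i$ has density $\nu$, and $\phi_i$ has density $|\cos\phi|^{1/2}/(2\pi\kappa)$ on $[0,2\pi)$. Write $H=H(\phi)$. For $t\ge T$, let $w^t_i$ be the unique point of $[v_i,v_i+2\pi/t)$ with $tw_i^t\equiv\phi_i\pmod{2\pi}$.

The variable $\ln(H/\ell)$ is a sum of $n$ i.i.d.\ nonconstant terms with finite moments. Their mean is a Kullback--Leibler divergence between distinct laws, and hence positive. The law of large numbers and the Berry--Esseen theorem give
\begin{equation}\label{eq:H}
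\Prob^*[H\ge e^{cn}]=1-o(1),\qquad\sup_x\Prob^*[x\le\ln H\le x+1]\le Cn^{-1/2}.
\end{equation}
For $h\ge0$, let $\cI(h):=\int_0^\infty h(y)y^{-3/2}dy$. The substitution $y=H^2/t^2$ gives
\begin{equation}\label{eq:sub}
\int_0^\infty h(H^2/t^2)\,\frac{dt}H=\frac{\cI(h)}2 .
\end{equation}

\begin{lemma}\label{lem:tilt}
\begin{enumerate}[label=(\alph*)]
\item For $t\ge T$, the density of $tw_1\bmod2\pi$ is within a factor $1+O(1/T)$ of uniform. For every $F\ge0$, we have $\E[F(w)]=(1+O(n/T))\,\ell\,\E^*[F(w^t)/H]$.
\item Let $h\ge0$ and $F\ge0$, and suppose that $F(w^t,t)\le F^*(v,\phi)$ for all $t\ge T$. Then
\[
\E\int_T^\infty h(Y(t))F(w,t)\,\frac{dt}\ell\le\cI(h)\,\E^*[F^*].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\phi_i$ is uniform. Then $w_i^t-v_i$ is uniform on $[0,2\pi/t)$ and independent of $v_i$. Since $\ln\nu$ is Lipschitz, $w_i^t$ has density $(1+O(1/T))\nu$, while $tw_i^t\bmod2\pi$ is exactly uniform. The density of $\Prob^*$ with respect to this uniform-angle model is $H/\ell$. This proves (a). For (b), apply (a) for each $t$ and use \eqref{eq:sub}.
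\end{proof}

\begin{lemma}\label{lem:upper}
For all $y>0$,
\[
\E\int_T^\infty Y(t)\one[Y(t)\le y]\,\frac{dt}\ell\le2\sqrt y
\qquad\text{and}\qquad
\Prob\Big[\sup_{t\ge T}Y(t)>y\ \text{ or }\ M>y\Big]\le\frac C{\sqrt y}.
\]
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:tilt}(b) with $F=1$. For the second, take $F=|(\ln Y)'(t)|$. At $w=w^t$ this is at most
\[
F^*:=1+\Big|\sum_iv_i\tan\phi_i\Big|+\frac{2\pi}T\sum_i|\tan\phi_i| .
\]
The variables $X_i:=v_i\tan\phi_i$ are independent and symmetric, and $\Prob^*[|X_i|>x]\le Cx^{-3/2}$. Splitting each according to whether $|X_i|\le1/\ell$ gives
\[
\E^*\Big|\sum_iX_i\Big|\le C(n\ell^{-1/2})^{1/2}+Cn\ell^{1/2}\le C/\ell .
\]
Thus $\E^*[F^*]\le C/\ell$.

The function $Y$ is continuous and tends to $0$. So if $\sup_{t\ge T}Y>y$, then
\[
\int_T^\infty\one[y/e\le Y(t)\le y]\,|(\ln Y)'(t)|\,dt\ge1 .
\]
By Lemma~\ref{lem:tilt}(b), this integral has expectation at most $C/\sqrt y$. Finally, the first bound and Markov's inequality give $\Prob[\sup Y\le y,\ M>y]\le2/\sqrt y$.
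\end{proof}

By Proposition~\ref{prop:fourier}, with probability $1-o(1)$ the relative error of the algorithm is at most $C\sqrt n(\Delta M+2^{-n})=(CM+o(1))\eps_n^*$. Lemma~\ref{lem:upper} now proves Theorem~\ref{thm:alg}.

\section{Hardness of Estimating Statistical Similarity beyond the Threshold}\label{sec:hard}

\subsection{Learning with Errors}

\begin{definition}[LWE assumption]\label{def:lwe}
For a dimension $d$, let $q$ be the least prime above $d^{20}$. Let $\chi$ be the centered Gaussian of variance $d$, rounded to the nearest integer. Draw a secret $s\sim\chi^d$. An \emph{LWE sample} is $(a,\langle a,s\rangle+e\bmod q)$, with fresh uniform $a\in\mathbb Z_q^d$ and fresh $e\sim\chi$. The assumption is that polynomial-size circuits distinguish polynomially many LWE samples from uniform elements of $\mathbb Z_q^{d+1}$ only with negligible advantage.
\end{definition}

This is the short-secret form~\cite{ACPS09} of Regev's assumption, which is supported by a quantum reduction from worst-case lattice problems with polynomial approximation factors~\cite{Reg09}. We use it only through the next lemma.

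\begin{lemma}[Hidden scales]\label{lem:hidden}
Assume LWE and fix $0<y<K$. Let $\cB$ be a randomized polynomial-time algorithm that maps $w$ to an integer. Then
\[
\E\int_T^\infty\one[y\le Y(t)\le K]\,\one[\cB(w)=\lfloor\log t\rfloor]\,\frac{dt}\ell=o(1).
\]
\end{lemma}

\begin{proof}
The range $t\ge2^n$ contributes nothing. In the range $t\le2^{n^{3/4}+1}$, the integrand vanishes unless $H(tw)\le\sqrt K\,2^{n^{3/4}+1}$. So this range contributes $o(1)$, by Lemma~\ref{lem:tilt}(b) and \eqref{eq:H}.

Let $\nu_t$ be the density proportional to $\nu(x)|\cos tx|^{1/2}$. Its normalizing constant is $\kappa+O(1/T)$, so $Y(t)^{1/2}\nu^{\otimes n}=(1+o(1))(\ell/t)\,\nu_t^{\otimes n}$. For a suitable $C_0=C_0(y,K)$, the remaining range therefore contributes at most $2y^{-1/2}\sum_{n^{3/4}\le k\le n}\pi_k$, where
\[
\pi_k:=\Prob\big[\,|\log H(tw)-k|\le C_0\ \text{ and }\ \cB(w)=k\,\big]
\]
for $t$ uniform on $[2^k,2^{k+1})$ and $w\sim\nu_t^{\otimes n}$.

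Fix $k$. We build a distinguisher in dimension $d:=\lceil\sqrt n\rceil$. It draws $t_0$ uniformly from $[2^k,2^{k+1})$. It converts each sample $(a,b)$, with entries in $\{0,\dots,q-1\}$, into
\[
x:=z+\sum_{j=1}^da_jq^{-j}+\zeta q^{-d},\qquad\psi:=\frac{2\pi(b+\zeta')}q+t_0x\bmod2\pi .
\]
Here $z\in\{-n,\dots,n-1\}$ and $\zeta,\zeta'\in[0,1)$ are fresh and uniform, so $x$ is uniform on $[-n,n)$. It keeps $(x,\psi)$ with probability $\nu(x)|\cos\psi|^{1/2}/C_1$, where $C_1\ge\sup\nu$ is a constant. From $n^3$ samples it obtains $n$ kept pairs, except with negligible probability. Call them $(\mathbf x,\boldsymbol\psi)$. It accepts if $|\log H(\boldsymbol\psi)-k|\le C_0+1$ and $\cB(\mathbf x)=k$.

\emph{Uniform samples.} Here $\psi$ is uniform and independent of $x$. So, up to negligible error, $(\mathbf x,\boldsymbol\psi)$ has the law of $(v,\phi)$ under $\Prob^*$. By \eqref{eq:H}, the acceptance probability is at most $C_{y,K}\,n^{-1/2}\Prob_{w\sim\nu^{\otimes n}}[\cB(w)=k]$ plus a negligible term.

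\emph{LWE samples.} At negligible cost, we may condition $\chi$ to be at most $d$ in absolute value. Put $t:=t_0+2\pi\sum_js_jq^{j-1}$. Since $|t-t_0|\le2^{O(\sqrt n\log n)}$ and $k\ge n^{3/4}$, the law of $t$ is negligibly far from uniform on $[2^k,2^{k+1})$. Modulo $1$, the number $q^{j-1}x$ is within $1/q$ of $a_j/q$. Hence, modulo $2\pi$,
\[
|\psi-tx|\le2\pi(d^2+d+1)/q=O(n^{-9}).
\]
In particular, $|\cos\psi|^{1/2}=|\cos tx|^{1/2}+O(n^{-4})$. Given $s$ and $t_0$, the law of $\mathbf x$ is thus within total variation distance $O(n^{-3})$ of $\nu_t^{\otimes n}$. Except with probability $O(n^{-3})$, all kept points satisfy $|\cos tx|\ge n^{-3}$, and then $|\log H(\boldsymbol\psi)-\log H(t\mathbf x)|\le1$. So the acceptance probability is at least $\pi_k-O(n^{-3})$.

We may hardwire $n$ and $k$. The assumption therefore gives, uniformly in $k$,
\[
\pi_k\le C_{y,K}\,n^{-1/2}\,\Prob_{w\sim\nu^{\otimes n}}[\cB(w)=k]+O(n^{-3}).
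\]
Summing over $k$ gives $\sum_k\pi_k=O(n^{-1/2})$.
\end{proof}

\subsection{Pairs of Frequencies}

Fix a smooth $h:\R\to[0,1]$ with compact support in $(0,\infty)$, and let $r=r(n)\in[0,1/2]$. Let $\cE$ be the set of angle vectors $\phi$ with $|\cos\phi_i|\ge r$ for all $i$. Define
\[
U(t):=h(Y(t))\,\one[tw\in\cE],\qquad\overline U(t):=\ell\,\E^*\big[h(H^2/t^2)\,\one[\phi\in\cE]/H\big].
\]
Thus $\overline U(t)$ is the mean of $U(t)$ when $tw$ is replaced by independent uniform angles.

\begin{lemma}\label{lem:pairs}
For every measurable $\Omega\subseteq\{(t,t'):t\ge T,\ t'\ge t+n^{-1/3}\}$,
\[
\iint_\Omega\E[U(t)U(t')]\,\frac{dt\,dt'}{\ell^2}\le\iint_\Omega\overline U(t)\overline U(t')\,\frac{dt\,dt'}{\ell^2}+o(1).
\]
If moreover $t'\le nt$ throughout $\Omega$, then both sides are $o(1)$.
\end{lemma}

\begin{proof}
We may assume $t,t'\le2^n$. Let $N:=n^8$. Call $(t,t')$ \emph{related} if $|jt+j't'|<T$ for some integers $|j|,|j'|\le N$, not both zero. As $t,t'\ge T$, both integers must then be nonzero.

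\emph{Related pairs.} Put $\alpha:=|\cos tw_1|^{1/4}$ and $\beta:=|\cos t'w_1|^{1/4}$. Then
\[
8|\alpha-\beta|\ge|\alpha^8-\beta^8|=|\sin((t'+t)w_1)\sin((t'-t)w_1)| .
\]
By \eqref{eq:decay}, the mean square of the right side is $\frac12\E[\sin^2((t'-t)w_1)]+O(1/T)$. This is at least $cn^{-2/3}$, because $\nu\ge c$ on $[0,1]$. Both $\E[\alpha^2]$ and $\E[\beta^2]$ equal $\kappa+O(1/T)$, so $\E[\alpha\beta]\le\kappa(1-cn^{-2/3})$. Therefore
\[
\E[U(t)U(t')]\le C_h\E[(Y(t)Y(t'))^{1/4}]\le C_h\,(\ell/t)\,e^{-cn^{1/3}} .
\]
For each $t$, the related $t'$ have measure $O(N^2T)$. So related pairs contribute $o(1)$.

\emph{Unrelated pairs.} Fourier inversion in $\ln y$ gives $h(y)=\int\widetilde h(\xi)y^{1/2+\im\xi}d\xi$ with $\widetilde h$ rapidly decreasing. Let $g_\xi(\phi):=|\cos\phi|^{1/2+\im\xi}\,\one[|\cos\phi|\ge r]$. For a deterministic real $b_t$,
\[
U(t)=\frac\ell{t\kappa^n}\int\widetilde h(\xi)e^{\im\xi b_t}\prod_ig_\xi(tw_i)\,d\xi .
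\]
The same formula gives $\overline U(t)$ if each $g_\xi(tw_i)$ is replaced by the average $\overline g_\xi$ of $g_\xi$.

The function $g_\xi$ is bounded by $1$ and has total variation $O(1+|\xi|)$. So its Fourier sum of degree $N$ has $L^2$ error $O((1+|\xi|)N^{-1/2})$. The absolute values of the coefficients of this sum add up to at most $\sqrt{2N+1}$. Replace $g_\xi$ and $g_{\xi'}$ by these sums, using Cauchy--Schwarz and the density bound in Lemma~\ref{lem:tilt}(a). Then apply \eqref{eq:decay} to each nonconstant term. We obtain
\[
\big|\E[g_\xi(tw_1)g_{\xi'}(t'w_1)]-\overline g_\xi\overline g_{\xi'}\big|\le C\Big(\frac{1+|\xi|+|\xi'|}{\sqrt N}+\frac NT\Big)\le C(1+|\xi|+|\xi'|)n^{-4}.
\]
Since $|g_\xi|=g_0$, the case $\xi=\xi'=0$ shows that both terms on the left have modulus at most $\kappa^2+O(n^{-4})$. Their $n$th powers thus differ by at most $C(1+|\xi|+|\xi'|)n^{-3}\kappa^{2n}$. It follows that
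\[
\E[U(t)U(t')]\le\overline U(t)\overline U(t')+C_h\,n^{-3}\ell^2/(tt').
\]
The last term contributes $O(1/n)$ over $[T,2^n]^2$. This proves the inequality.

Finally, suppose that $t'\le nt$ on $\Omega$, and let $H'$ be an independent copy of $H$. By \eqref{eq:sub}, the integral on the right is at most $\cI(h)^2\,\Prob^*[|\ln H-\ln H'|\le\ln n+C_h]$. This is $o(1)$ by \eqref{eq:H}.
\end{proof}

\subsection{The Structure of the Truncation Error}

A large value of $|Z(t)|$ could be cancelled by nearby values of the opposite sign. To exclude this, put $f_t(s):=Z(t+s)/Z(t)$, and call $t$ \emph{clean} if $Z(t)\ne0$ and
\[
\int_{-1}^1(1-|s|)f_t(s)\,ds\ge\ell/2 .
\]
The following claim is proved in Appendix~\ref{sec:app}.

\begin{claim}\label{clm:peak}
Fix $A\ge3$ and define $\cE$ with $r:=A^2\ell$. There are an event $\cN$ and a random variable $F^*$, both determined by $(v,\phi)$, with
\[
\Prob^*[\cN\mid\cE]\le C/A,\qquad\E^*[F^*\mid\cE]\le C_A\ell,
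\]
such that the following holds on $\cE$, for every $t\ge T$ and for the weights $w=w^t$. We have $\int_{-1}^1|f_t(s)|^{1/4}ds\le F^*$, and $t$ is clean unless $\cN$ occurs.
\end{claim}

\begin{lemma}\label{lem:exists}
For every $\gamma>0$ there is $y>0$ such that, for large $n$, with probability at least $1-\gamma$ some clean $t\ge T+1$ has $Y(t)\ge y$.
\end{lemma}

\begin{proof}
Fix a nonzero smooth $h_0:\R\to[0,1]$ supported in $[1,2]$. Take $h(x):=h_0(x/y)$ and $r:=A^2\ell$. Let
\[
W:=\int_{T+1}^\infty U(t)\,\frac{dt}\ell,\qquad\mu:=\tfrac12\cI(h)\,\Prob^*[\cE].
\]
Since $\Prob^*[\cE]\ge(1-Cr^{3/2})^n\ge e^{-CA^3}$, we have $\mu\ge c_Ay^{-1/2}$. Lemma~\ref{lem:tilt}(a), \eqref{eq:H}, and \eqref{eq:sub} give $\E[W]=\mu+o(1)$ and $\int\overline U(t)\,dt/\ell\le\mu$.

By Lemma~\ref{lem:pairs}, pairs at distance at least $1$ contribute at most $\mu^2+o(1)$ to $\E[W^2]$. If $U(t)>0$ and $s\ge0$, then
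\[
U(t+s)\le(Y(t+s)/y)^{1/4}\le2|f_t(s)|^{1/4}.
\]
By Lemma~\ref{lem:tilt}(b) and Claim~\ref{clm:peak}, the remaining pairs thus contribute at most $C_A\mu$. Chebyshev's inequality gives $\Prob[W\le\mu/2]\le C_A\sqrt y+o(1)$.

Let $W'$ be the part of $W$ that comes from frequencies that are not clean. The same lemma and claim give $\E[W']\le C\mu/A$, so $\Prob[W'\ge\mu/2]\le C/A$. Choose $A$ large and then $y$ small. With probability at least $1-\gamma$ we have $W>W'$, so some clean $t\ge T+1$ has $U(t)>0$.
\end{proof}

Now add a coordinate $n+1$ with weight $u$. The symbols $Z$, $Y$, and $M$ still refer to the first $n$ weights, and we keep $T=n^{12}$. Then $G(w,u)=L(w,u)+\Delta R(u)$, where
\[
R(u):=\int_T^\infty\lambda(t)\cos(tu)\,dt,\qquad\lambda(t):=\frac{2Z(t)}{\pi\Delta(1+t^2)} .
\]
Note that $|\lambda|\le Y/\ell$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$.

\begin{proposition}\label{prop:structure}
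For every $\gamma>0$ there are $K,\eta>0$ such that the following holds for every fixed $\delta>0$ and all large $n$. There are an event $\cG$ of probability at least $1-\gamma$ and a sum
\[
\widetilde R(u)=\sum_ja_j\cos(t_ju)
\]
of $O_{\gamma,\delta}(1)$ terms, both determined by $w$ and auxiliary randomness, such that on $\cG$:
\begin{enumerate}[label=(\alph*)]
\item $T\le t_j\le2^n$ and $t_{j+1}>nt_j$ for all $j$;
\item $\|R-\widetilde R\|\le\delta$, $\sum_j|a_j|\le K$, and $\max_j|a_j|\ge\eta$.
\end{enumerate}
Moreover, assume LWE, and let $\cB$ be a randomized polynomial-time algorithm with independent coins. Then
\begin{enumerate}[label=(\alph*),start=3]
\item $\Prob[\cG\text{ holds and }\cB(w)=\lfloor\log t_j\rfloor\text{ for some }j]=o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:upper} and~\ref{lem:exists}, there are $K,y_0>0$ and an event $\cG_0$ of probability at least $1-\gamma/2$ on which $\sup_{t\ge T}Y\le K$, $M\le K$, and some clean $t\ge T+1$ has $Y(t)\ge y_0$. We work on $\cG_0$.

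We first bound $\|R\|$ from below. The Fej\'er kernel $(1-\cos u)/(\pi u^2)$ has Fourier transform $\max(0,1-|s|)$. Hence, for this clean $t$,
\[
\Big|\int_\R2R(u)\cos(tu)\frac{1-\cos u}{\pi u^2}\,du\Big|=\Big|\int_{-1}^1(1-|s|)\lambda(t+s)\,ds\Big|\ge\frac{Y(t)}\pi-O\Big(\frac KT\Big)\ge\frac{y_0}4 .
\]
Since $|R|\le K$, the range $|u|>24K/y_0$ contributes at most $y_0/8$ to the left side. On the remaining range, $\nu$ is bounded below. So $\|R\|\ge\eta_0$ for some $\eta_0=\eta_0(K,y_0)>0$. In particular, $\Lambda:=\int_T^\infty|\lambda|$ lies in $[\eta_0,K]$. We may assume $\delta\le\eta_0/2$.

Draw $t_1,\dots,t_m$ independently with density $|\lambda|/\Lambda$ on $[T,\infty)$. For each $u$, the sum
\[
\frac\Lambda m\sum_{j=1}^m\operatorname{sgn}(\lambda(t_j))\cos(t_ju)
\]
has mean $R(u)$ and variance at most $K^2/m$. For a large constant $m$, it is therefore within $\delta/2$ of $R$ in norm, except with probability $\gamma/4$.

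Fix $y\in(0,K)$. By Lemma~\ref{lem:upper}, the probability that $\cG_0$ holds and some $Y(t_j)<y$ is at most $2m\sqrt y/\eta_0$. This event covers the case that some $t_j>2^n$. Where $Y\ge y$, the sampling density is at most $K\one[y\le Y\le K]/(\eta_0\ell)$. Apply Lemma~\ref{lem:pairs} with $r=0$ and with $h=1$ on $[y,K]$. It shows that two sample points with $Y\ge y$ satisfy $t_j+n^{-1/3}\le t_k\le nt_j$ with probability $o(1)$. Under LWE, Lemma~\ref{lem:hidden} shows that such a point satisfies $\cB(w)=\lfloor\log t_j\rfloor$ with probability $o(1)$. Since $y$ is arbitrary, both conclusions hold for all the sample points, and these points are at most $2^n$ except with probability $o(1)$.

So, except with probability $o(1)$, any two sample points either are within $n^{-1/3}$ of each other or have ratio above $n$. Replace each cluster by its smallest point, add the coefficients, and sort. This changes the sum by at most $Kn^{-1/3}|u|$. Call the result $\widetilde R$, and let $\cG$ be $\cG_0$ without the exceptional events for the approximation and for the positions of the points.

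It remains to bound $\max_j|a_j|$. By (a) and \eqref{eq:decay}, we have $\|\widetilde R\|^2=\frac12\sum_ja_j^2+o(1)$. Since $\|\widetilde R\|\ge\eta_0/2$, we get $\max_j|a_j|\ge\sum_ja_j^2/K\ge\eta_0^2/(4K)=:\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

The scales of the large Fourier coefficients of a bounded function can be found efficiently.

\begin{lemma}\label{lem:find}
Fix $\zeta\in(0,1)$. Given oracle access to a measurable $f:\R\to[0,1]$, one can compute in randomized polynomial time a list of $O(\zeta^{-3})$ integers with the following property. With probability $1-o(1)$, the list contains $\lfloor\log\xi\rfloor$ for every $\xi\in[1,4^n]$ such that $|\E_{u\sim\nu}[f(u)e^{\im\xi u}]|\ge\zeta$.
\end{lemma}

\begin{proof}
Let $F:=f\nu$ and $\widehat F(\xi):=\int F(u)e^{\im\xi u}du$. For $u\sim\nu$ and an independent standard Gaussian $g$, Plancherel's theorem gives
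\[
e_k:=\E[f(u)F(u+2^{-k}g)]=\frac1{2\pi}\int|\widehat F(\xi)|^2\exp(-4^{-k}\xi^2/2)\,d\xi .
\]
The sequence $e_k$ is nondecreasing and lies in $[0,\sup\nu]$. The function $\widehat F$ is Lipschitz with constant $\E|u|$. So if $|\widehat F(\xi)|\ge\zeta$ for some $\xi\in[2^k,2^{k+1})$ with $k\ge0$, then $e_{k+1}-e_k\ge c_1\zeta^3$ for a constant $c_1>0$. Estimate $e_0,\dots,e_{2n+1}$ within $c_1\zeta^3/10$ by sampling. List those $k$ whose estimated increment is at least $c_1\zeta^3/2$. If the estimates are accurate, there are $O(\zeta^{-3})$ of them. Otherwise truncate the list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\cA$ be a randomized polynomial-time algorithm, run on the $n+1$ weights $(w,u)$. Draw its coins once. Let $\widehat R(u)$ be the value of
\[
\frac{\cA(w,u)/B(w,u)-L(w,u)}{\Delta},
\]
computed within $1/n$ as in Section~\ref{sec:alg}, and set to $0$ on inputs rejected in Line~1. By Proposition~\ref{prop:fourier}, apart from an event of probability $o(1)$, success of $\cA$ implies
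\[
|\widehat R(u)-R(u)|\le C\eps_{n+1}/(\sqrt n\,\Delta)+1/n=o(1).
\]

Fix $\gamma>0$, and take $K,\eta$ from Proposition~\ref{prop:structure}. Let $\tau:=\min(1/2,\gamma^2\eta)$, and apply that proposition with $\delta:=\tau\sqrt\gamma$. On $\cG$ we have $\Prob_u[|R(u)-\widetilde R(u)|>\tau]\le\gamma$.

Cover $[-K-1,K+1]$ by finitely many disjoint intervals $I$ of length $\tau$, and put $f_I(u):=\one[\widehat R(u)\in I]$. By the Weierstrass theorem there are polynomials $g_I$ such that, for $|x|\le K$,
\[
\one[\operatorname{dist}(x,I)\le2\tau]\le g_I(x)\le\one[\operatorname{dist}(x,I)\le3\tau]+\gamma .
\]
Let $D\ge1$ bound their degrees. The intervals and polynomials do not depend on $n$. We have
\begin{equation}\label{eq:success}
\Prob[\cA\text{ succeeds}]\le2\gamma+o(1)+\E\Big[\one_\cG\sum_I\E_u\big[f_I(u)\,g_I(\widetilde R(u))\big]\Big].
\end{equation}

Expand
\[
g_I\Big(\sum_ja_j\cos\theta_j\Big)=\sum_{\|\mathbf k\|_1\le D}b_{I,\mathbf k}\,e^{\im\langle\mathbf k,\theta\rangle}.
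\]
On $\cG$, the sum $\sum_{\mathbf k}|b_{I,\mathbf k}|$ is bounded independently of $n$. Substituting $\theta_j=t_ju$ gives the frequencies $\xi_{\mathbf k}:=\sum_jk_jt_j$. If $\mathbf k\ne0$ and $j$ is its last nonzero index, then $t_j/2\le|\xi_{\mathbf k}|\le Dt_j$ by Proposition~\ref{prop:structure}(a).

We claim that, for every fixed $\zeta\in(0,1)$,
\begin{equation}\label{eq:small}
\Prob\Big[\cG\text{ holds and }\big|\E_u[f_I(u)e^{\im\xi_{\mathbf k}u}]\big|\ge\zeta\text{ for some }I\text{ and }0<\|\mathbf k\|_1\le D\Big]=o(1).
\end{equation}
Consider the following algorithm $\cB$. Given $w$, it draws the coins of $\cA$ and applies Lemma~\ref{lem:find} to each $f_I$. It picks a random entry of the resulting lists and subtracts a random integer between $-1$ and $\lceil\log D\rceil$. The sign of $\xi_{\mathbf k}$ is irrelevant, since $f_I$ is real. So on the event in \eqref{eq:small}, $\cB$ outputs some $\lfloor\log t_j\rfloor$ with probability bounded below by a positive constant. Proposition~\ref{prop:structure}(c) proves \eqref{eq:small}.

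Consequently, the last term of \eqref{eq:success} equals $\E[\one_\cG\sum_Ib_{I,0}\,\E_uf_I(u)]+o(1)$. Here $b_{I,0}$ is the mean of $g_I(\sum_ja_j\cos\theta_j)$ for independent uniform angles. Condition on all angles except one with $|a_j|\ge\eta$. The variable $a_j\cos\theta_j$ lies in a given interval of length $7\tau$ with probability at most $C\sqrt{\tau/\eta}\le C\gamma$. So $b_{I,0}\le C\gamma$. Since $\sum_If_I\le1$, the success probability is at most $C\gamma+o(1)$. As $\gamma$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Write the weights as $\vartheta w_i$, where $w_i\sim\nu$ and $\vartheta$ is the inverse square root of the number of coordinates. With $Z$ defined from the $w_i$ as before,
\[
G(\vartheta w)=\frac{2\vartheta}\pi\int_0^\infty\frac{Z(t)}{\vartheta^2+t^2}\,dt .
\]
The integral over $[0,T]$ is computed as before, with intervals shorter by a factor $\vartheta$. For $t\ge T$, our proofs used only that the denominator lies between $t^2$ and $(1+O(1/T))t^2$. They therefore apply with the additive scale $\vartheta\Delta\asymp n^{1/6}\rho^n$ in place of $\Delta$.

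Let $m_2:=\E[w_1^2]$ and let $g$ be a standard Gaussian. By the law of large numbers and the central limit theorem, $B(\vartheta w)\to e^{-m_2/2}$ and $G(\vartheta w)\to\E[e^{-\sqrt{m_2}|g|}]$ in probability. Both limits lie in $(0,1)$. So additive error in $G$, relative error in $\stv$, and relative error in $1-\stv$ agree up to constant factors, with probability $1-o(1)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

On random symmetric instances, the logarithmic precision of the FPTAS in~\cite{BGM25} can be raised to about $0.7814\,n$ bits. Under LWE, the resulting error is optimal up to a constant factor.

Our analysis uses the symmetry between $P$ and $Q$, which makes every Fourier factor a cosine. We do not determine the threshold when their marginals are drawn independently, or for larger alphabets. It is also open whether the success probability $o(1)$ in Theorem~\ref{thm:hard} can be made negligible once the error is exponentially below the threshold.

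\begin{thebibliography}{FGJW23}
\small
\bibitem[ABG26]{ABG26} K.~Anand, A.~Benford, and H.~Guo. Linear time approximation of the TV distance between product distributions. arXiv:2607.27088, 2026.
\bibitem[ACPS09]{ACPS09} B.~Applebaum, D.~Cash, C.~Peikert, and A.~Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}, 2009.
\bibitem[AGS03]{AGS03} A.~Akavia, S.~Goldwasser, and S.~Safra. Proving hard-core predicates using list decoding. \emph{FOCS}, 2003.
\bibitem[BCP01]{BCP01} C.~Borgs, J.~Chayes, and B.~Pittel. Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures \& Algorithms}, 2001.
\bibitem[BGM+23]{BGM23} A.~Bhattacharyya, S.~Gayen, K.~S.~Meel, D.~Myrisiotis, A.~Pavan, and N.~V.~Vinodchandran. On approximating total variation distance. \emph{IJCAI}, 2023.
\bibitem[BGM+25]{BGM25} A.~Bhattacharyya, S.~Gayen, K.~S.~Meel, D.~Myrisiotis, A.~Pavan, and N.~V.~Vinodchandran. Algorithms and hardness for estimating statistical similarity. arXiv:2502.10527, 2025.
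\bibitem[BK15]{BK15} D.~Berend and A.~Kontorovich. A finite sample analysis of the Naive Bayes classifier. \emph{JMLR}, 2015.
\bibitem[BLP+13]{BLP13} Z.~Brakerski, A.~Langlois, C.~Peikert, O.~Regev, and D.~Stehl\'e. Classical hardness of learning with errors. \emph{STOC}, 2013.
\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J.~Song, and Y.~Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[BV96]{BV96} D.~Boneh and R.~Venkatesan. Hardness of computing the most significant bits of secret keys in Diffie--Hellman and related schemes. \emph{CRYPTO}, 1996.
\bibitem[CFG89]{CFG89} M.~Chaimovich, G.~Freiman, and Z.~Galil. Solving dense subset-sum problems by using analytical number theory. \emph{Journal of Complexity}, 1989.
\bibitem[FGJW23]{FGJW23} W.~Feng, H.~Guo, M.~Jerrum, and J.~Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. \emph{TheoretiCS}, 2023.
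\bibitem[FLL24]{FLL24} W.~Feng, L.~Liu, and T.~Liu. On deterministically approximating total variation distance. \emph{SODA}, 2024.
\bibitem[Fu26]{Fu26} Y.~Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.
\bibitem[GK21]{GK21} D.~Gamarnik and E.~C.~K{\i}z{\i}lda\u{g}. Computing the partition function of the Sherrington--Kirkpatrick model is hard on average. \emph{Annals of Applied Probability}, 2021.
\bibitem[GL89]{GL89} O.~Goldreich and L.~A.~Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.
\bibitem[KA25]{KA25} A.~Kontorovich and A.~Avital. Sharp bounds on aggregate expert error. \emph{ALT}, 2025.
\bibitem[LY26]{LY26} Z.~Li and M.~Yang. Deterministic approximation of the total variation distance between spin systems. arXiv:2610.11812, 2026.
\bibitem[NP82]{NP82} S.~Nitzan and J.~Paroush. Optimal decision rules in uncertain dichotomous choice situations. \emph{International Economic Review}, 1982.
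\bibitem[Pis81]{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[Reg09]{Reg09} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 2009.
\bibitem[VV25]{VV25} N.~Vafa and V.~Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.
\end{thebibliography}

\appendix

\section{Proof of Claim~\ref{clm:peak}}\label{sec:app}

Conditioning on $\cE$ preserves the independence of all the $v_i$ and $\phi_i$. For $w=w^t$ we have
\[
f_t(z)=\prod_i\frac{\cos(\phi_i+zw_i)}{\cos\phi_i},\qquad|w_i-v_i|\le\frac{2\pi}T .
\]
We show that, with high probability, $f_t$ has a positive central peak and small tails.

\paragraph{One coordinate.}
For real $a$ and $\beta\ge0$, define
\[
J(a,\beta):=\E^*\bigg[\frac{(\cos^2(\phi_1+a)+\beta^2)^{1/8}}{|\cos\phi_1|^{1/4}}\ \bigg|\ |\cos\phi_1|\ge r\bigg].
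\]
We prove that
\begin{equation}\label{eq:J}
J(a,\beta)\le1-c\,\one[|a|\le1]\min\big(a^2r^{-1/2},|a|^{3/2}\big)+C\big(\beta^{3/2}+|a|^{1/4}\beta^{5/4}\big).
\end{equation}

First let $\beta=0$. The case $\sin a=0$ is trivial, so exclude it. The variable $x:=|\tan\phi_1|$ has density proportional to $(1+x^2)^{-5/4}$, and the condition is $x\le X:=\sqrt{r^{-2}-1}$. By symmetry, $J(a,0)-1=\E^*[m(x)\mid x\le X]$, where
\[
m(x):=\tfrac12|\cos a+x\sin a|^{1/4}+\tfrac12|\cos a-x\sin a|^{1/4}-1 .
\]
For $x<|\cot a|$, the binomial series gives $m(x)\le-\frac3{32}x^2\tan^2a$. For $x\ge|\cot a|$, the function $m$ is increasing. So $m$ is nonpositive up to some point and nonnegative afterwards. Depending on which side of that point $X$ lies, $\E^*[m(x)\one[x\le X]]$ is at most one of the following two nonpositive quantities:
\begin{gather*}
\E^*\big[m(x)\one[x\le\min(X,|\cot a|)]\big],\\
\E^*[m(x)]=-\frac1{4\pi\kappa}\int_0^{2\pi}\big(|\cos\phi|^{1/4}-|\cos(\phi+a)|^{1/4}\big)^2d\phi .
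\end{gather*}
Suppose $|a|\le1$. Then $\min(X,|\cot a|)\ge\frac12\min(1/r,1/|a|)$, and $\E^*[x^2\one[x\le b]]\ge c\sqrt b$ for $b\ge1/2$. So the first quantity is at most $-c\min(a^2r^{-1/2},|a|^{3/2})$. Restricting the integral to $|\phi-\pi/2|\le|a|/10$ shows that the second is at most $-c|a|^{3/2}$. Dividing by $\Prob^*[x\le X]\le1$ proves \eqref{eq:J} for $\beta=0$.

For general $\beta$, write $z:=|\cos(\phi+a)|$. Then
\[
(z^2+\beta^2)^{1/8}-z^{1/4}\le\min(\beta^{1/4},\beta^2z^{-7/4}),\qquad|\cos\phi|^{1/4}\le z^{1/4}+|a|^{1/4}.
\]
The product of the right sides has integral at most $C(\beta^{3/2}+|a|^{1/4}\beta^{5/4})$ over $\phi\in[0,2\pi)$. The conditioning event has probability at least $1/2$, so \eqref{eq:J} follows.

\paragraph{An envelope.}
Let $\beta_i:=\sinh(\ell(|v_i|+1))\ge\ell$ and
\[
\Phi(s):=\prod_i\frac{(\cos^2(\phi_i+sv_i)+\beta_i^2)^{1/8}}{|\cos\phi_i|^{1/4}} .
\]
This function does not depend on $t$. Recall that $|\cos(x+\im x')|^2=\cos^2x+\sinh^2x'$. For $|s|\le2$ and $|b|\le\ell$, it follows that
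\begin{equation}\label{eq:env}
|f_t(s+\im b)|^{1/4}\le\big(1+4\pi/(T\ell)\big)^{n/4}\Phi(s)\le2\Phi(s).
\end{equation}
Average \eqref{eq:J} over $v_1$, with $a=sv_1$ and $\beta=\beta_1$. Use $\Prob^*[1/4\le v_1\le1/2]>0$, the exponential tails of $\nu$, and $n\ell^{3/2}=1$. For $|x|\le2/\ell$, we get
\[
\E^*[\Phi(x\ell)\mid\cE]\le\exp\Big(-c\min\big(x^2/A,|x|^{3/2}\big)+C+C|x|^{1/4}\Big).
\]
This is at most $C_A$ for $|x|\le A$, and at most $Ce^{-c|x|}$ for $|x|\ge A-1$. Hence $F^*:=2\int_{-1}^1\Phi(s)\,ds$ has the required properties.

\paragraph{The exceptional event.}
Define
\[
\Psi:=\frac1\ell\int_{(A-1)\ell\le|s|\le2}\Phi(s)\,ds,\qquad V:=\ell^2\sum_i\frac{(|v_i|+1)^2}{\cos^2\phi_i}.
\]
Let $\cN$ be the event that $\Psi>1/A$, or $V>3/4$, or $|\cos\phi_i|\le A\ell(|v_i|+1)$ for some $i$. We have
\[
\E^*[\Psi\mid\cE]\le Ce^{-cA},\qquad\E^*[V\mid\cE]\le Cn\ell^2r^{-1/2}=C/A .
\]
On $\cE$, the third condition forces $|v_i|+1\ge A$. Its conditional probability is therefore at most
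\[
Cn\,\E^*\big[(A\ell(|v_1|+1))^{3/2}\,\one[|v_1|+1\ge A]\big]\le Ce^{-cA}.
\]
Together with Markov's inequality, this gives $\Prob^*[\cN\mid\cE]\le C/A$.

\paragraph{Cleanness.}
Suppose that $\cE$ holds and $\cN$ does not. For $|s|\le A\ell$ we have $|sw_i|<|\cos\phi_i|$, so every factor of $f_t(s)$ is positive. For $|s|\le\ell$,
\[
f_t(s)f_t(-s)=\prod_i\Big(1-\frac{\sin^2(sw_i)}{\cos^2\phi_i}\Big)\ge1-V\ge\frac14 .
\]
Thus $f_t(s)+f_t(-s)\ge1$ there, and
\[
\int_{|s|\le A\ell}(1-|s|)f_t(s)\,ds\ge(1-\ell)\ell .
\]

The function $|f_t|^{1/4}$ is subharmonic. Averaging it over a disc of radius $\ell$ and using \eqref{eq:env} gives $|f_t(s)|^{1/4}\le2\Psi$ for $A\ell\le|s|\le1$. Hence
\[
\int_{A\ell\le|s|\le1}|f_t(s)|\,ds\le(2\Psi)^3\int_{A\ell\le|s|\le1}2\Phi(s)\,ds\le16\Psi^4\ell\le\frac{16}{81}\,\ell .
\]
The last two estimates give $\int_{-1}^1(1-|s|)f_t(s)\,ds\ge\ell/2$, so $t$ is clean. \qed

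\end{document}
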